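# A Low-Rank Approach to the Incidental Parameter Problem in Personalized Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized reward models combine a representation shared by all users with a small head for each user. Pooling many users should reveal the representation even if each labels only a few comparisons. However, when a user's taste is correlated with the comparisons that user sees, errors in the heads leave a bias that more users cannot remove. The corrections known to us need a power of $1/\epsilon$ comparisons per user to guarantee accuracy $\epsilon$. We determine the number actually needed in the Bradley–Terry–Luce model with a rank-$k$ representation and smoothed $d$-dimensional features. It is
$$(1+o(1))\,k\log_2\ln(1/\epsilon).$$
Below this threshold, two representations more than $2\epsilon$ apart can generate identical data. Just above it, $d\epsilon^{-2-o(1)}$ users suffice. A constant factor above it, $\Theta(d/\epsilon^2)$ comparisons in total are necessary and sufficient for fixed $k$, as if the heads were known. The proofs stack the response distributions of all possible users into one matrix and analyze its low-rank approximation.

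## 1 Introduction

Preference data often come from many people who each answer a few questions. A standard model gives each user a reward parameter $B^\star w$, where $B^\star\in\mathbb R^{d\times k}$ is shared and the head $w$ is personal (Zhong et al., 2024; Park et al., 2024; Liu et al., 2025). The matrix $B^\star$ is the part that transfers to new users.

Users write their own prompts, so heads and features may be dependent. One can then fit all heads jointly with the representation. With $N$ users and $n$ comparisons each, the subspace bound of Liu et al. (2025) for this approach has order $\sqrt{k(d+N)/(Nn)}$, up to logarithms and conditioning. It does not vanish as $N$ grows.

This is an instance of the *incidental parameter problem* of Neyman and Scott (1948). For binary outcomes, exact solutions require special designs (Dano et al., 2025). General corrections of a fixed order $q$ allow $N=o(n^q)$ (Bonhomme et al., 2026). Raising the order can increase the variance, and Dhaene and Weidner (2023) leave the optimal trade-off open. We ask:

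*How many comparisons per user are needed to learn the shared representation to accuracy $\epsilon$, and what does removing the bias cost in total sample size?*

Our approach resembles that of Liu et al. (2025). They aggregate all users' parameters into one matrix, which need not have low rank. They approximate it with a shared left factor, treat the discarded tail as a bias, and control nonlinearity through a Lagrange remainder. We work with the users' *response distributions*. These form a matrix with $2^n$ rows, which has full rank for generic features. A shared factor of rank about $D^k$ nevertheless leaves a tail of only about $e^{-D}$. A statistic orthogonal to that factor is almost unbiased for every head. Such statistics exist until $D^k$ reaches $2^n$, and the main work is to show that they remain informative.

Our contributions are the following.

- **The threshold, with its leading constant.** We prove that $(1+o(1))k\log_2\ln(1/\epsilon)$ comparisons per user are necessary and sufficient (Theorem 1).
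- **Optimal total sample size.** A constant factor above the threshold, our algorithm matches the lower bound for a learner who is told every head (Theorem 2).
- **Nearly unbiased logistic prediction.** On any bounded $k$-dimensional design with $m$ rows, the vector of success probabilities has an estimator with bias $\epsilon$ and total squared error $O(k\ln(m\ln(1/\epsilon)))$ (Proposition 1).

## 2 Related Works

**Personalized Preference Learning.** Park et al. (2015) and Negahban et al. (2018) recover low-rank preference matrices from comparisons. Zhong et al. (2024), Park et al. (2024) and Liu et al. (2025) analyze shared structure in reward learning. These analyses estimate all users' parameters together, and their estimation bounds vanish only as a power of $n$. Aiyer and Shao (2026) study how many repeated comparisons are needed for a different target, the ranking by average utility.

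**Representation Learning from Few Samples per Task.** Tripuraneni et al. (2021) and Thekumparampil et al. (2021) treat linear regression with heads independent of the features. Aliakbarpour et al. (2024) show that $k+2$ samples per task suffice for noiseless halfspaces. In our model, two comparisons would suffice if the features were standard Gaussian and independent of the heads. Indeed, by Stein's identity, $\mathbb E[(2o_1-1)(2o_2-1)x_1x_2^\top]$ would then span the shared subspace.

**The Incidental Parameter Problem.** Conditional likelihood removes a logistic head exactly when distinct outcome vectors share a sufficient statistic (Rasch, 1960; Dano et al., 2025). With continuous features this has probability zero. Bonhomme (2012) searches more generally for statistics whose mean is zero for every head.

The closest methods are approximate. They include projected scores (Waterman and Lindsay, 1996), higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2026) and approximate functional differencing (Dhaene and Weidner, 2023). Our null statistics belong to this family. Dhaene and Weidner already exploit near-zero eigenvalues of a predictive matrix, and Bonhomme et al. note the rank ceiling imposed by $2^n$ outcomes. We let the order grow exponentially with $n$ and control the information that remains.

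Honoré and Tamer (2006) observed very small identified sets numerically in dynamic panels. Chernozhukov et al. (2013) and Beyhum et al. (2026) study average effects. *We know of no earlier matching bounds on the number of binary observations per user needed to learn a shared subspace under arbitrary dependence between heads and features.*

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_\Phi^2=u^\top\Phi u$, and $\lambda_k$ for the $k$-th largest eigenvalue. The function $\sigma(t)=1/(1+e^{-t})$ acts coordinatewise. A *representation* is a $d\times k$ matrix with orthonormal columns, where $d\ge2k$. We use the principal angle distance
$$\operatorname{dist}(B,B')=\|(I-BB^\top)B'\|_F=\|BB^\top-B'B'^\top\|_F/\sqrt2 .$$

The constants $c,C$ are absolute, and $K$ depends only on $k$ and the parameters $\nu,\tau$ of Section 4.2. They may change between lines. "Large" and $o(1)$ refer to a growing number of comparisons, with thresholds depending only on $(k,\nu,\tau)$.

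**Preference Model.** The $N$ users are i.i.d. Each has a head $w\in\mathbb R^k$ and a matrix $X\in\mathbb R^{n\times d}$, whose row $x_j$ is the feature difference in comparison $j$. Given $X$, $w$ and all other latent variables, the outcomes are independent with
$$\Pr(o_j=1)=\sigma(x_j^\top B^\star w),\qquad o\in\{0,1\}^n .$$
The learner observes $(X,o)$ for each user and estimates the span of the representation $B^\star$.

**The Aggregated Response Matrix.** Fix $Z\in\mathbb R^{m\times k}$, the features of $m$ comparisons under a candidate representation. A head $a$ with $\|a\|\le1$ induces the law
$$P_a(o)=\frac{e^{\langle a,s(o)\rangle}}{\mathcal Z(a)},\qquad s(o)=Z^\top o,\qquad \mathcal Z(a)=\sum_o e^{\langle a,s(o)\rangle}\ge1 .$$
Write $\mathbb E_a$ for its expectation, $p(a)=\sigma(Za)$ and $\tilde o=o-p(a)$.

Stack these laws as columns. Truncating the exponential at degree $D$ factors the matrix through a shared left factor, whose columns are the monomials in $s(o)$. We call a function $\phi$ **$D$-null** if $\sum_o\phi(o)Q(s(o))=0$ for every polynomial $Q$ of degree at most $D$.

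## 4 Algorithm Design and Analysis

### 4.1 Algorithm: Refinement with Null Statistics

The ideal residual $\tilde o$ depends on the unknown head, so we replace it with a null statistic. Given $m$ and $\epsilon$, let $D=\lceil32m+\ln(1/\epsilon)\rceil$. If $\|Z\|\le4\sqrt m$, define $\phi_Z:\{0,1\}^m\to\mathbb R^m$ by the strictly convex program
$$\phi_Z=\operatorname*{argmin}_{\phi\ D\text{-null}}\ \max_{\|a\|,\|u\|\le1}\mathbb E_a\Big[\|\tilde o-\phi\|^2+m^2\big(\langle u,\tilde o-\phi\rangle^2-\langle u,\tilde o\rangle^2\big)\Big].\tag{1}$$
Otherwise set $\phi_Z=0$.

For a candidate $B$, take two disjoint blocks $(X,o)$ and $(X',o')$ of $m$ comparisons from one user. Set
$$\Psi^{\rm res}=\frac1m\,\phi_{XB}(o)\,\hat a^\top,\qquad \hat a\in\operatorname*{argmin}_{\|a\|\le1}\|o'-\sigma(X'Ba)\|^2 .$$
A second statistic $\Psi^{\rm cell}$, constructed in Lemma 8, has larger variance but works down to the threshold.

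Let $c_1=\sigma'(6)/8$ and $\mu=c_1\tau\nu/128$. The routine $\textsf{Refine}(\Psi,R,v,\epsilon)$ runs over $t=\lceil v/R^3\rceil,\dots,\lceil v/\epsilon^2\rceil-1$. At each step it takes a fresh user and computes $\Psi$ with accuracy parameter $\epsilon$. It then replaces $B$ by an orthonormal basis for the span of
$$B+\frac1{\mu t}(I-BB^\top)X^\top\Psi .$$
This update is in the style of Oja (1982).

> **Algorithm 1.**
>
> 0. Using $dn^2$ users, minimize $\sum_i\min_{\|a\|\le1}\|o_i-\sigma(X_iBa)\|^2$ over a Frobenius $(1/n)$-net of representations.
> 1. With $m=\lfloor n^{1/13}\rfloor$, run $\textsf{Refine}(\Psi^{\rm res},m^{-2},d/m,n^{-3})$.
> 2. With $m=\lfloor n/2\rfloor$, run $\textsf{Refine}(\Psi^{\rm res},m^{-2},d/m,\epsilon_2)$. Version I uses $\epsilon_2=\epsilon$ and stops. Version II uses $\epsilon_2=e^{-2n^4}$.
> 3. In Version II, run $\textsf{Refine}(\Psi^{\rm cell},e^{-n^4},de^{5n^3},\epsilon)$.

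Step 0 is a squared-loss form of the shared low-rank estimator of Liu et al. (2025).

### 4.2 Definitions and Assumptions

Fix $0<\tau\le1$ and $0<\nu\le1/(12k)$.

**Assumption 1 (Smoothed Features).** Each user has a latent type $\omega$, and $x_j=\bar x_j+\sqrt\tau g_j$. The $\bar x_j$ are independent given $\omega$. The $g_j$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $(\omega,\bar x_1,\dots,\bar x_n)$. For every unit vector $u$,
$$\mathbb E\big[e^{\langle x_j,u\rangle^2/4}\mid\omega\big]\le2 .$$

The feature laws are unknown and may differ between users. Examples include $\mathcal N(0,\Sigma_\omega)$ with $\tau I\preceq\Sigma_\omega\preceq I$.

**Assumption 2 (Diverse Heads).** The heads satisfy $\|w\|\le1$ and $\mathbb E ww^\top\succeq\nu I$. Their dependence on the type and the features is arbitrary.

**Definition 1 (Per-User Complexity).** An estimator is *$\epsilon$-accurate* if $\operatorname{dist}(\hat B,B^\star)\le\epsilon$ with probability at least $0.9$ on every instance satisfying both assumptions. Let $n^\star(\epsilon)$ be the least $n$ for which such an estimator exists for some finite $N$.

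### 4.3 Main Results

**Theorem 1 (Sharp Threshold).** *Let $n\ge K$.*

*(a) There are two instances with the same law of $(X,o)$ whose representations are at distance at least $\exp(-2^{n/k+4\sqrt n})$.*

*(b) If $\exp(-2^{n/k-2\sqrt n})\le\epsilon\le e^{-2n^4}$, then Version II is $K\epsilon$-accurate and uses at most $de^{6n^3}/\epsilon^2$ users.*

*Consequently, for small $\epsilon$ and $L=\log_2\ln(1/\epsilon)$,*
$$|n^\star(\epsilon)-kL|\le K\sqrt L ,$$
*and the upper bound is attained with $d\epsilon^{-2-o(1)}$ users.*

**Theorem 2 (Optimal Sample Complexity).** *Suppose $n\ge\max\{K,\ Ck\ln\ln(1/\epsilon)\}$ and $\epsilon\le n^{-4}$. Version I, run with target $\epsilon/K$, is $\epsilon$-accurate using $Nn\le Kd/\epsilon^2$ comparisons. Conversely, every $\epsilon$-accurate estimator needs $Nn\ge cd/\epsilon^2$, even if it observes the heads.*

**Remark 1 (Bias and Variance).** For $n\ge K$ and $N\ge Kdn^7$, the best attainable accuracy lies between
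$$c\Big(\sqrt{d/(Nn)}+e^{-2^{n/k+4\sqrt n}}\Big)\quad\text{and}\quad K\sqrt{d/(Nn)}+e^{-e^{cn/k}} .$$
Thus the bias can be made doubly exponentially small at a constant-factor cost in the statistical error.

Theorem 2 rests on the following fact, which needs no randomness in the design.

**Proposition 1 (Nearly Unbiased Prediction).** *There is an absolute constant $C_0$ with the following property. Let $m\ge\max\{k,2\}$, $\epsilon\le1/3$ and $\|Z\|\le4\sqrt m$. Suppose $\kappa:=C_0k\ln(m\ln(1/\epsilon))\le m$. Then $\hat p(o)=o-\phi_Z(o)$ satisfies, for all $\|a\|\le1$ and $u\in\mathbb R^m$:*

1. *$\|\mathbb E_a\hat p-p(a)\|\le\epsilon$;*
2. *$\mathbb E_a\|\hat p-p(a)\|^2\le\kappa$;*
3. *$\mathbb E_a\langle u,\hat p-p(a)\rangle^2\le\mathbb E_a\langle u,\tilde o\rangle^2+\|u\|^2/m$.*

The smoothing in Assumption 1 cannot simply be dropped.

**Proposition 2 (Unsmoothed Features).** *Let $d=2$, $k=1$ and $n\ge2$, and let the features be uniform on the two standard basis vectors. There are two instances satisfying Assumption 2 with the same law of $(X,o)$ whose representations are at distance at least $e^{-Cn^3\ln n}$.*

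**Proof Sketch.** The upper bounds face two difficulties. First, $D$-nullity imposes exponentially many constraints, which might remove all information about $B^\star$. But the part they remove is a polynomial map of only $k$ variables. By Warren's theorem it carries about $k\log_2D$ bits, whereas the outcomes carry up to $n$ bits.

Second, one statistic must work for every head, because the head may depend on the features. For Theorem 2 we obtain this uniformity by minimax duality. For Theorem 1(b) we restrict to a small cell of values of $s(o)$, and use $\sqrt n$ further comparisons to cancel the probability of that cell.

For Theorem 1(a), we bound the least singular value of the response matrix from below. Any much smaller rotation of $B^\star$ can then be offset exactly by reweighting the heads.

## 5 Conclusion

With heads that may depend arbitrarily on smoothed features, learning a shared rank-$k$ reward representation takes $(1+o(1))k\log_2\ln(1/\epsilon)$ comparisons per user. A constant factor more gives the optimal total sample size for fixed $k$.

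These results are statistical. Step 0 is an exhaustive search, program (1) has $m2^m$ variables, and the constants $K$ are large. The proofs use the exponential-family form of the logistic link. Other links, and the optimal dependence of the total sample size on $k$, are not settled here.

# Supplementary Materials

## A Deferred Definitions and Preliminary Lemmas

We use the following published results.

- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $J\ge k$ polynomials of degree at most $D$ in $k$ variables realize at most $(8eDJ/k)^k$ sign vectors in $\{-1,0,1\}^J$.
- **Markov and Chebyshev inequalities.** If a univariate polynomial $Q$ of degree $J$ has $|Q|\le1$ on $[-1,1]$, then $|Q'|\le J^2$ there, and $|Q(t)|\le(2|t|)^J$ for $|t|\ge1$.
- **Minimax** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum commute.

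### A.1 Deferred Definitions

Fix a candidate $B$. Put $A=B^\top B^\star$, $\Delta=(I-BB^\top)B^\star$ and $\rho=\|\Delta\|_F$. Since $d\ge2k$, we can write $\Delta=US$, where $S\succeq0$ and $V=[B,U]$ has orthonormal columns. Then
$$\|S\|_F=\rho,\qquad A^\top A=I-S^2,\qquad \mathbb E\|Sw\|^2\ge\nu\rho^2 .$$

For a block $X$ of $m$ rows, define
$$Z=XB,\quad Y=XU,\quad\theta=B^\star w,\quad a=Aw,\quad\xi=YSw,\quad\chi=\|XV\|/\sqrt m .$$
The true logits are $X\theta=Za+\xi$. Given $Z$ and the $\bar x_j$, the matrix $Y$ is a fixed matrix plus $\sqrt\tau$ times a standard Gaussian matrix.

Assumption 1 gives $\mathbb Ee^{\|XVu\|^2/4}\le2^m$ for unit $u$. A $\frac12$-net of the sphere therefore yields
$$\Pr(\chi>t)\le25^k2^me^{-mt^2/16}.$$
In particular, $\Pr(\chi>4)\le25^k(2/e)^m$ and $\mathbb Ee^{4\chi}\le K$. Also $\mathbb E\|X\|_F^4\le C(md)^2$.

**Definition 2 (Admissibility).** A statistic $\Psi$ is *$(R,v,\epsilon)$-admissible* if, whenever $\rho\le R$,
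$$\mathbb E\langle YSA^\top,\Psi\rangle\ge\mu\rho^2-K\epsilon^2,\qquad\mathbb E\|X^\top\Psi\|_F^2\le Kv .$$

### A.2 Preliminary Lemmas

**Lemma 1 (Tail of the Response Matrix).** *If $\|s(o)\|\le b$ for all $o$, $D\ge8b$, and $\phi$ is $D$-null, then $\|\mathbb E_a\phi\|\le e^{b-D}\sum_o\|\phi(o)\|$ for all $\|a\|\le1$.*

*Proof.* The degree-$D$ Taylor polynomial of $e^{\langle a,s\rangle}$ contributes zero. The Lagrange remainder is at most $e^bb^{D+1}/(D+1)!\le e^{b-D}$, and $\mathcal Z(a)\ge1$. ∎

**Lemma 2 (Linearization).** *Let $\zeta=\|\xi\|_1\le m\chi\rho$. Given $(X,w)$, the density $\Lambda$ of the true law of $o$ with respect to $P_a$ satisfies*
$$\Lambda\le e^\zeta,\qquad|\Lambda-1-\langle\xi,\tilde o\rangle|\le\zeta^2e^\zeta .$$

*Proof.* We have $\Lambda=e^{\langle\xi,\tilde o\rangle}/\mathbb E_ae^{\langle\xi,\tilde o\rangle}$ and $|\langle\xi,\tilde o\rangle|\le\zeta$. By Jensen's inequality and Hoeffding's lemma, the denominator lies in $[1,e^{\zeta^2/8}]$. Dropping it costs at most $\zeta^2e^\zeta/8$. Linearizing the numerator costs at most $\zeta^2e^\zeta/2$. ∎

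**Lemma 3 (Per-User Fit).** *Let $\ell(u)=\|o-\sigma(Xu)\|^2/m$. For large $m$, with probability at least $1-1/m$, every $u$ in the unit ball of $\operatorname{span}V$ satisfies*
$$c\tau\|u-\theta\|^2-m^{-1/3}\le\ell(u)-\ell(\theta)\le\|u-\theta\|^2+m^{-1/3}.$$

*Proof.* Expand
$$\ell(u)-\ell(\theta)=\tfrac1m\|\sigma(Xu)-\sigma(X\theta)\|^2-\tfrac2m\langle o-\sigma(X\theta),\ \sigma(Xu)-\sigma(X\theta)\rangle .$$
On $\{\chi\le4\}$ the first term is at most $\|u-\theta\|^2$, and both terms are $C$-Lipschitz in $(u,\theta)$.

Take deterministic $u,\theta$ in the ball and condition on $\omega$. Each of $|x_j^\top u|$ and $|x_j^\top\theta|$ exceeds $4$ with probability at most $2e^{-4}$. Also, $|x_j^\top(u-\theta)|<\sqrt\tau\|u-\theta\|/4$ with probability at most $1/5$. Hence the first term has conditional mean at least $c\tau\|u-\theta\|^2$.

Apply Hoeffding's inequality to the first term on a $(1/m)$-net of pairs $(u,\theta)$. Apply it to the second term, conditionally on $(X,w)$, on a net of values of $u$. A deviation of $m^{-1/3}/4$ occurs at some net point with probability at most $Km^{4k}e^{-cm^{1/3}}$. The Lipschitz property extends the bounds to the whole ball. ∎

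**Lemma 4 (Initialization).** *For large $n$, Step 0 returns $\rho\le Kn^{-1/6}$ with probability at least $0.99$.*

*Proof.* Let $\mathcal L(B)=\mathbb E\min_{\|a\|\le1}\ell(Ba)$, using all $n$ rows. Since $\ell\in[0,1]$, Lemma 3 gives
$$c\tau\nu\rho^2-Cn^{-1/3}\le\mathcal L(B)-\mathbb E\ell(\theta)\le\rho^2+Cn^{-1/3}.$$
The net can be chosen with at most $(3\sqrt kn)^{dk}$ points, and one of them has $\rho\le1/n$. By Hoeffding's inequality over $dn^2$ users, all empirical averages are within $n^{-1/3}$ of $\mathcal L$ with probability $0.99$. Comparing the minimizer with that point proves the claim. ∎

**Lemma 5 (Refinement).** *Let $\Psi$ be $(R,v,\epsilon)$-admissible, with $R\le1/K$, $v\ge R$ and $\epsilon\le R^2$. Started from $\rho\le R/10$, $\textsf{Refine}$ returns $\rho\le K\epsilon$ with probability at least $0.97$.*

*Proof.* Let $G=(I-BB^\top)X^\top\Psi$ and $\eta=1/(\mu t)$. Since $B^\top G=0$, we have $(B+\eta G)^\top(B+\eta G)\succeq I$. Therefore
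$$\rho_{t+1}^2\le\|(I-B^\star B^{\star\top})(B+\eta G)\|_F^2\le\rho_t^2-2\eta\langle\Delta A^\top,G\rangle+\eta^2\|G\|_F^2 .$$
Here $\langle\Delta A^\top,G\rangle=\langle YSA^\top,\Psi\rangle$. So while $\rho_t\le R$,
$$\mathbb E[\rho_{t+1}^2\mid\text{past}]\le(1-2/t)\rho_t^2+b_t,\qquad b_t=K\epsilon^2/t+Kv/t^2 .$$

Let $t_0=\lceil v/R^3\rceil$ and $t_1=\lceil v/\epsilon^2\rceil$. Let $T$ be the first time that $\rho_t>R$. Then
$$R^2\Pr(T\le t_1)\le\mathbb E\rho^2_{T\wedge t_1}\le R^2/100+K\epsilon^2\ln(1/\epsilon)+KR^3 .$$
For small $R$ this gives $\Pr(T\le t_1)\le0.02$.

The sequence $y_t=\mathbb E[\rho_t^2\mathbf 1\{T>t\}]$ satisfies
$$t(t-1)y_{t+1}\le(t-1)(t-2)y_t+K\epsilon^2t+Kv .$$
Summing gives $y_{t_1}\le K\big(t_0^2R^2/t_1^2+\epsilon^2+v/t_1\big)\le K\epsilon^2$, where we used $\epsilon\le R^2$. Markov's inequality finishes the proof. ∎

## B Optimal Sample Complexity

### B.1 Proof of Proposition 1

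We first show that the value of (1) is at most $\kappa$. By the minimax theorem, it suffices to bound the minimum of the objective averaged over an arbitrary prior $\pi$ on $(a,u)$. Write
$$M=I+m^2uu^\top,\qquad\hat p=o-\phi,\qquad r=\hat p(o)-p(a).$$
Let $\phi$ minimize $\mathbb E[r^\top Mr]$ among $D$-null functions, where $(a,u)\sim\pi$ and $o\sim P_a$.

**Step 1: Optimality conditions.** The gradient is orthogonal to all $D$-null functions. Hence there is a polynomial map $\mathbf Q$ of degree at most $D$ with
$$\int P_a(o)\,M\,(\hat p(o)-p(a))\,d\pi=\mathbf Q(s(o)).\tag{2}$$
Pairing (2) with $\phi=\tilde o-r$ gives $\mathbb E[r^\top Mr]=\mathbb E[2\tilde o^\top Mr-r^\top Mr]$. Since
$$2\langle u,\tilde o\rangle\langle u,r\rangle-\langle u,r\rangle^2\le\langle u,\tilde o\rangle^2,$$
the averaged objective is at most
$$\mathbb E\big[2\langle\tilde o,r\rangle-\|r\|^2\big].\tag{3}$$
The integrand is nonpositive unless $\|r\|\le2\sqrt m$. So only outcomes with $\|\hat p(o)\|\le3\sqrt m$ matter.

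**Step 2: Covering the values of $\hat p$.** Partition the ball $\|s\|\le4m$ into at most $(Cm^5)^k$ cells of diameter at most $m^{-4}$. In each occupied cell fix an outcome $o_0$, and set
$$\bar P=\int P_a(o_0)\,d\pi,\qquad\bar M=\frac1{\bar P}\int P_a(o_0)M\,d\pi\succeq I,\qquad b=\frac1{\bar P}\int P_a(o_0)Mp(a)\,d\pi .$$
For an outcome in the cell with $\|\hat p(o)\|\le3\sqrt m$, we have $|P_a(o)/P_a(o_0)-1|\le2m^{-4}$ and $\|Mr\|\le8m^{5/2}$. By (2),
$$\|\bar M\hat p(o)-b-\mathbf Q(s(o))/\bar P\|\le16m^{-3/2},\qquad\|\mathbf Q(s(o))/\bar P\|\le16m^{5/2}.$$

Classify these outcomes by the signs of $\mathbf Q_j/\bar P-l/m$, for $j\le m$ and integers $|l|\le16m^4$. There are at most $(CDm^5)^k$ sign patterns. Within a class, the values of $\mathbf Q/\bar P$ differ by at most $m^{-1/2}$ in norm. Since $\bar M\succeq I$, the values of $\hat p$ differ by at most $Cm^{-1/2}$.

Choose one value of $\hat p$ from each class in each cell. This gives a set $\mathcal T$ of size at most $(mD)^{Ck}$.

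**Step 3: Bounding the value.** We use an offset maximal inequality, as in Liang et al. (2015). The function
$$h(t)=2\langle\tilde o,t-p(a)\rangle-\|t-p(a)\|^2$$
is $10\sqrt m$-Lipschitz on $\|t\|\le3\sqrt m$. For fixed $t$, Hoeffding's lemma gives $\mathbb E_ae^{h(t)}\le1$. Thus (3) is at most
$$C+\mathbb E\max\{0,\max_{t\in\mathcal T}h(t)\}\le C+\ln(1+|\mathcal T|)\le\kappa ,$$
for a suitable $C_0$.

**Step 4: Conclusions.** Return to the minimizer $\phi_Z$ of (1). Taking $u=0$ gives item 2. Taking unit $u$ and using $\kappa\le m$ gives item 3. Finally, $P_0$ is uniform, so item 2 gives $\sum_o\|\phi_Z(o)\|\le2^m\cdot2\sqrt m\le e^{2m}$. Lemma 1 bounds the bias by $e^{6m-D}\le\epsilon$. ∎

### B.2 Proof of Theorem 2

**Lemma 6.** *If $m$ is large, $\epsilon\le1/3$ and $\kappa\le c_1m$, then $\Psi^{\rm res}$ is $(m^{-2},d/m,\epsilon)$-admissible.*

*Proof.* When $\|Z\|>4\sqrt m$ the statistic is zero. Otherwise put $\phi=\phi_Z$, $\Phi_a=\mathbb E_a\phi\phi^\top$ and $H_a=\mathbb E_a\phi\tilde o^\top$. Item 3 of Proposition 1 implies
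$$u^\top H_au\ge\tfrac12\|u\|_{\Phi_a}^2-\|u\|^2/m,\qquad\Phi_a\preceq2I,\qquad\|H_a\|\le1.\tag{4}$$
Since $\|Za\|^2\le16m$, at least half the logits lie in $[-6,6]$. Hence $\mathbb E_a\|\tilde o\|^2\ge4c_1m$. Item 2 and the triangle inequality give $\operatorname{tr}\Phi_a\ge c_1m$.

**Step 1: Information for every head.** Condition on $Z$ and the $\bar x_j$. For fixed $a$ and unit $u\in\mathbb R^k$, Gaussian integration gives
$$\mathbb E\exp\big(-\|Yu\|_{\Phi_a}^2/(4\tau)\big)\le\det(I+\Phi_a/2)^{-1/2}\le e^{-c_1m/8}.$$
So $\|Yu\|^2_{\Phi_a}\ge\tau c_1m/4$, except with probability $e^{-c_1m/16}$.

Take a union bound over $1/(8m)$-nets for $a$ and $u$. The bound $|\ln P_a(o)-\ln P_{a'}(o)|\le4m\|a-a'\|$ gives $\Phi_a\succeq\Phi_{a'}/2$ for the nearest net point $a'$. On $\{\chi\le4\}$, moving $u$ to its net changes $\|Yu\|_{\Phi_{a'}}$ by at most $1$. Thus, with probability $1-o(1)$, we have $\chi\le4$ and
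$$\|Yu\|_{\Phi_a}^2\ge\tau c_1m\|u\|^2/16\quad\text{for all }u\text{ and all }\|a\|\le1.\tag{5}$$
This is uniform, so it applies to $a=Aw$ and $u=Sw$ however $w$ depends on the features.

**Step 2: Drift.** Condition on all features and on $w$. The outcomes of the two blocks are then independent. Let $\bar\phi$ and $\bar w$ be the conditional means of $\phi$ and $A^\top\hat a$. By Lemma 2 and (4),
$$\bar\phi=H_a\xi+\delta,\qquad\|\delta\|\le\epsilon+2\zeta^2e^\zeta .$$

Next, $A^\top\hat a-w=B^{\star\top}(B\hat a-\theta)$. Apply Lemma 3 to the second block and compare $B\hat a$ with $BB^\top\theta$. This gives $\mathbb E\|\bar w-w\|^2=o(1)$.

The conditional drift is $\bar w^\top SY^\top\bar\phi/m$. Using (4), $\|\bar w\|\le1$, $\zeta\le m\chi\rho$ and $\rho\le m^{-2}$, it is at least
$$\frac{\|\xi\|_{\Phi_a}^2}{2m}-\chi^2\rho^2\Big(\frac1m+\|\bar w-w\|\Big)-\chi\rho\epsilon-\frac{2\chi^3e^\chi\rho^2}{\sqrt m}.$$
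The first term is nonnegative, and on (5) it is at least $\tau c_1\|Sw\|^2/32$. Taking expectations gives a drift of at least
$$(\tau c_1\nu/32-o(1))\rho^2-K\rho\epsilon\ge\mu\rho^2-K\epsilon^2 .$$

**Step 3: Second moment.** Lemma 2, (4) and $\|\hat a\|\le1$ give
$$\mathbb E\|X^\top\Psi^{\rm res}\|_F^2\le2m^{-2}\,\mathbb E[e^\chi\|X\|_F^2]\le Kd/m.\qquad∎$$

**Upper bound.** Lemma 6 applies in Step 1 of the algorithm for large $n$. It applies in Step 2 when also $n\ge Ck\ln\ln(1/\epsilon)$, where $C$ is absolute because $C_0$ and $c_1$ are.

Since $1/6>2/13$, Lemma 4 supplies the starting condition of Lemma 5 for Step 1. That step returns $\rho\le Kn^{-3}$, which supplies the starting condition for Step 2. The final error is at most $K\epsilon$ with probability $0.93$.

The number of users is at most $C\big(dn^6+d/(n\epsilon^2)\big)\le Cd/(n\epsilon^2)$. Replacing $\epsilon$ by $\epsilon/K$ at most doubles $\ln\ln(1/\epsilon)$ for large $n$, and proves the claim.

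**Lower bound.** Take standard Gaussian features and an independent head uniform on the unit ball. Let $\alpha=13\epsilon$. Let $u$ range over a $\frac14$-separated set of at least $4^{d-k}\ge2^d$ points in the unit ball of $\operatorname{span}(\mathbf e_{k+1},\dots,\mathbf e_d)$. Set
$$B_u=\big[\sqrt{1-\alpha^2\|u\|^2}\,\mathbf e_1+\alpha u,\ \mathbf e_2,\dots,\mathbf e_k\big].$$
Pairwise distances are at least $\alpha/(4\sqrt2)>2\epsilon$, and $\|B_u-B_{u'}\|\le3\alpha$.

Logits differing by $t$ have Bernoulli KL divergence at most $t^2/8$. So any two data laws, heads included, have divergence at most $9Nn\alpha^2/8$. Fano's inequality gives $Nn\ge cd/\epsilon^2$. ∎

## C The Sharp Threshold

### C.1 Proof of Theorem 1(b)

Split the comparisons into a first block of length $m=n-\lceil\sqrt n\rceil$ and a second block containing the rest. Denote their outcomes by $o,o'$ and their sufficient statistics by $s(o),s'(o')$. In this subsection $Z,Y,\chi,\tilde o$ and $\mathcal Z$ refer to all $n$ rows.

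Let $\mathcal K=[0,1]^k$. Call $Z$ *regular* if $\|Z\|\le4\sqrt n$ and every point of $\mathcal K$ is within sup-distance $3n^{-5}$ of some $s'(o')\in\mathcal K$.

**Lemma 7.** *$Z$ is regular with probability $1-o(1)$.*

*Proof.* We use the volume-growth argument for random subset sums (Lueker, 1998; da Cunha et al., 2023). Condition on $\omega$. We have $\mathbb E\|B^\top\bar x_j\|^2\le3k$, so $\|B^\top\bar x_j\|^2\le6k$ with probability at least $1/2$. The rows $z_j$ of the second block are therefore independent with density at least $1/K$ on $[-1,1]^k$.

Let $\eta=n^{-5}$, and define
$$E_0=[0,\eta]^k,\qquad E_j=E_{j-1}\cup\big((E_{j-1}+z_j)\cap\mathcal K\big).$$
Every point of $E_j$ is within sup-distance $\eta$ of a subset sum. The volumes $v_j$ satisfy $v_j\le2v_{j-1}$ and
$$\mathbb E[v_j-v_{j-1}\mid E_{j-1}]\ge v_{j-1}(1-v_{j-1})/K .$$

For $\psi_j=(1-v_j)/v_j$, we have $\psi_{j-1}-\psi_j\ge(v_j-v_{j-1})/(2v_{j-1}^2)$. Hence $\mathbb E\psi_j\le\eta^{-k}e^{-j/(2K)}$. At $j=\lceil\sqrt n\rceil$, it follows that $1-v_j<\eta^k$ with probability $1-o(1)$.

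On this event every cube of side $\eta$ inside $[\eta,1-\eta]^k$ meets $E_j$. This gives the required density. The norm condition follows from the tail bound on $\chi$. ∎

**Lemma 8 (The Cell Statistic).** *Let $n$ be large, let $\epsilon$ be as in Theorem 1(b), and let $Z$ be regular. There are a function $\Psi:\{0,1\}^n\to\mathbb R^{n\times k}$ and a matrix $\Phi\succeq0$, determined by $Z$ and $\epsilon$, with*
$$\|\Psi\|_F\le e^{2n^3},\qquad\|\Phi\|\le n^3,\qquad\lambda_k(\Phi)\ge n/100,$$
*such that for all $\|a\|\le1$ and $\xi\in\mathbb R^n$,*
$$\|\mathbb E_a\Psi\|_F\le\epsilon/n,\qquad\big\|\mathbb E_a[\Psi\langle\xi,\tilde o\rangle]-\Phi\xi a^\top\big\|_F\le n^{-2}\|\xi\| .$$

*Proof.* Let $D=\lceil\ln(1/\epsilon)\rceil+n^4$.

**Step 1: A null statistic on one cell.** By pigeonhole, some set $\Omega$ of at least $2^m/(Cn^7)^k$ first-block outcomes has all its sums $s(o)$ within $n^{-6}$ of each other. Regress $o$ on polynomials of degree at most $D$ in $s(o)$, with uniform weights on $\Omega$. Write the residual as $r(o)=o-\mathbf Q(s(o))$.

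The function $\phi=r\mathbf 1_\Omega/|\Omega|$ is $D$-null, and $\sum_o\|\phi(o)\|\le\sqrt n$. Lemma 1 gives $\|\mathbb E_a\phi\|\le\epsilon e^{-2n^3}$. Put
$$\Phi_0=\operatorname{avg}_\Omega rr^\top=\operatorname{avg}_\Omega ro^\top,\qquad\operatorname{tr}\Phi_0\le n .$$

Suppose that $\lambda_k(\Phi_0)<1/(100n)$. Let $\mathcal W$ be the span of the top $k-1$ eigenvectors. The average squared distance from $r$ to $\mathcal W$ is then below $1/100$. By Markov's inequality, at least half of $\Omega$ has $\|r\|\le2\sqrt n$ and $r$ within $1/4$ of $\mathcal W$.

Take a $\frac15$-net of the radius-$2\sqrt n$ ball in $\mathcal W$, of size at most $(Cn)^k$. Each of these outcomes is the coordinatewise rounding of $\mathbf Q(s(o))+b$ for some net point $b$. For fixed $b$, the sign-pattern bound allows at most $(8eDn)^k$ such outcomes. Therefore
$$2^m\le(Cn^9D)^k .$$
This is false for large $n$, because $\log_2D\le n/k-2\sqrt n+1$. Hence $\lambda_k(\Phi_0)\ge1/(100n)$.

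Fix $o_0\in\Omega$. On $\Omega$ we have $|P_a(o)/P_a(o_0)-1|\le2n^{-6}$, so
$$\big\|\mathbb E_a[\phi o^\top]/P_a(o_0)-\Phi_0\big\|\le2n^{-5}.\tag{6}$$

**Step 2: Cancelling $P_a(o_0)$.** Let $J=n^2$ and let $Q$ have degree at most $J$. Markov's polynomial inequality bounds each partial derivative on $\mathcal K$ by $2J^2\max_{\mathcal K}|Q|$. Regularity therefore gives
$$\max_{\mathcal K}|Q|\le2\max_{s'(o')\in\mathcal K}|Q(s'(o'))| .$$
Apply Chebyshev's inequality along lines through the center of $\mathcal K$, and then Markov's inequality again. This bounds $|\partial_iQ|$ on $[-8n,8n]^k$ by $(Cn)^J\max_{\mathcal K}|Q|$.

By the Hahn–Banach theorem there are weights $f(o')\in\mathbb R^k$, supported on $\{s'(o')\in\mathcal K\}$, with $\sum_{o'}\|f(o')\|\le k(Cn)^J\le e^{n^3}$ and
$$\sum_{o'}f(o')Q(s'(o'))=\sum_{o,o'}\nabla Q\big(s(o)+s'(o')-s(o_0)\big)$$
for every such $Q$.

Take $Q$ to be the degree-$J$ Taylor polynomial of $e^{\langle a,s\rangle}$. The remainders on the two sides total at most $(Kn)^J/J!\le e^{-n^2}$. Hence
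$$\Big\|\sum_{o'}f(o')e^{\langle a,s'(o')\rangle}-a\,\mathcal Z(a)e^{-\langle a,s(o_0)\rangle}\Big\|\le e^{-n^2}.$$
Multiplying by $e^{\langle a,s(o_0)\rangle}/\mathcal Z(a)$ gives
$$\|P_a(o_0)\,\mathbb E_af-a\|\le e^{4n-n^2}.\tag{7}$$

**Step 3: The product.** Set $\Psi=n^2\phi(o)f(o')^\top$ and $\Phi=n^2\Phi_0$, padded with zeros. The norm and eigenvalue bounds follow from Steps 1 and 2. The bound on $\mathbb E_a\Psi$ follows from independence of the blocks.

Write $\langle\xi,\tilde o\rangle=\langle\xi_1,o\rangle+h(o')$, where $\xi_1$ is the first-block part of $\xi$ and $|h|\le2\sqrt n\|\xi\|$. The term containing $h$ has the factor $\mathbb E_a\phi$, so it is at most $e^{-n}\|\xi\|$. The other term is $n^2\,\mathbb E_a[\phi o^\top]\,\xi_1(\mathbb E_af)^\top$. By (6) and (7), it is within $5n^{-3}\|\xi\|$ of $\Phi\xi a^\top$. ∎

**Completing the proof.** Let $\Psi^{\rm cell}$ be this statistic for regular $Z$, and zero otherwise.

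Let $W$ contain the top $k$ eigenvectors of $\Phi$. Given $Z$ and the $\bar x_j$, the $k\times k$ matrix $W^\top Y$ has independent Gaussian entries of variance $\tau$. Except with probability $K/\sqrt n$, each column is at distance at least $10\sqrt{k/n}$ from the span of the others. Its least singular value is then at least $10/\sqrt n$, so $Y^\top\Phi Y\succeq I$.

Let $\rho\le e^{-n^4}$. For regular $Z$, Lemmas 2 and 8 show that the drift given $(X,w)$ is at least
$$w^\top(I-S^2)SY^\top\Phi YSw-\chi\rho\epsilon-\chi^2\rho^2/n-n^3e^{2n^3}\chi^3e^\chi\rho^3 .$$
Replacing $I-S^2$ by $I$ costs at most $n^4\chi^2\rho^4$ and makes the first term nonnegative. By Lemma 7, the expected drift is at least $(\nu-o(1))\rho^2-K\rho\epsilon$. Also $\mathbb E\|X^\top\Psi^{\rm cell}\|_F^2\le de^{5n^3}$. Hence $\Psi^{\rm cell}$ is $(e^{-n^4},de^{5n^3},\epsilon)$-admissible.

In Version II, Step 2 has $\kappa=O(k\ln n)$, so it returns $\rho\le Ke^{-2n^4}$. Lemma 5 then applies to Step 3. The total failure probability is at most $0.01+3(0.03)=0.1$. Adding the stage lengths gives at most $de^{6n^3}/\epsilon^2$ users. ∎

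### C.2 Proof of Theorem 1(a)

Let $\pi$ be the uniform law on the unit ball of $\mathbb R^k$.

**Lemma 9 (Exponential Sums).** *Let $n\ge k$, $M\ge1$ and $0<\gamma\le1$. Consider at most $2^n$ points $s_j$ of norm at most $4n$, pairwise at least $4^{-n}$ apart. Suppose each has at most $M$ others within distance $\gamma$. With $q=\lceil640n^2M/\gamma\rceil$, every $F(w)=\sum_jb_je^{\langle w,s_j\rangle}$ satisfies*
$$\int|F|\,d\pi\ge\beta\|b\|_\infty,\qquad\beta=e^{-Cq\ln q}.$$

*Proof.* Let $h=1/(6q)$ and $y_j=\exp(hs_j)$, coordinatewise. Then
$$\tfrac h2\|s_i-s_j\|\le\|y_i-y_j\|\le16hn=:\varrho .$$
Let $*$ index a largest $|b_j|$. With $T_q$ the Chebyshev polynomial, define
$$Q(y)=T_q\Big(1+\frac{2\big((h\gamma/2)^2-\|y-y_*\|^2\big)}{\varrho^2}\Big)\prod_{j:\ 0<\|s_j-s_*\|\le\gamma}\frac{\|y-y_j\|^2}{\varrho^2}.$$
It vanishes at the points near $y_*$ and is bounded by $1$ at all other $y_j\ne y_*$. For $0\le t\le1$ we have $T_q(1+2t^2)\ge e^{qt}/2$. Hence
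$$Q(y_*)\ge\tfrac12e^{q\gamma/(32n)}\big(4^{-n}/(32n)\big)^{2M}\ge\tfrac12e^{10n}.$$

The degree of $Q$ is at most $3q$. The absolute coefficients of $T_q$ sum to at most $3^q$, so the coefficients $Q_{\mathbf i}$ of $Q$ satisfy $\sum_{\mathbf i}|Q_{\mathbf i}|\le e^{Cq\ln q}$. For $\|w\|\le1/2$,
$$\Big|\sum_{\mathbf i}Q_{\mathbf i}F(w+h\mathbf i)\Big|=\Big|\sum_jb_je^{\langle w,s_j\rangle}Q(y_j)\Big|\ge\big(\tfrac12e^{8n}-2^ne^{2n}\big)\|b\|_\infty\ge\|b\|_\infty .$$
Every shift has $\|h\mathbf i\|\le1/2$. Integrating over $\|w\|\le1/2$ gives $2^{-k}\|b\|_\infty\le e^{Cq\ln q}\int|F|\,d\pi$. ∎

**Step 1: Geometry of the sums.** Take standard Gaussian features, $B_0=[\mathbf e_1,\dots,\mathbf e_k]$ and $Z=XB_0$. Put $r=\lceil\sqrt n\rceil$ and $\gamma=2^{-(n+2r)/k}$. Let $\mathcal E$ be the event that all of the following hold.

1. The first $k+1$ columns of $X$ have operator norm at most $4\sqrt n$.
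2. The sums $s(o)$ are pairwise at least $4^{-n}$ apart.
3. No affinely independent $o_0,\dots,o_r$ have $\|s(o_i)-s(o_0)\|\le\gamma$ for all $i$.

Item 1 fails with probability $o(1)$. A union bound over difference vectors in $\{-1,0,1\}^n$ shows that item 2 fails with probability at most $(3/4)^n$.

For item 3, fix a tuple. Each of the $k$ coordinates of its differences is an independent Gaussian vector in $\mathbb R^r$. Its covariance is a nonsingular integer Gram matrix, so the determinant is at least $1$. The tuple therefore violates item 3 with probability at most $\gamma^{kr}$. The union bound is $2^{n(r+1)}\gamma^{kr}\le2^{-n}$. Thus $\Pr(\mathcal E)\ge1/2$ for large $n$.

An affine subspace of dimension below $r$ contains at most $2^r$ points of the cube. So on $\mathcal E$, Lemma 9 applies with $M=2^r$ and $q\le Cn^22^{n/k+3r}$.

**Step 2: Offsetting a rotation.** On $\mathcal E$, define $\Gamma_{oo'}=\int P_w(o)P_w(o')\,d\pi(w)$. Since $\mathcal Z(w)\le e^{5n}$, Lemma 9 gives
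$$b^\top\Gamma b\ge(e^{-5n}\beta\|b\|_\infty)^2\ge e^{-11n}\beta^2\|b\|^2 .$$

Obtain $B_1$ by rotating $\mathbf e_1$ toward $\mathbf e_{k+1}$ through the deterministic angle $\alpha=e^{-11n}\beta^2/(4n)$. Given $X$, let $\delta\in\mathbb R^{2^n}$ be the outcome law under $(B_1,\pi)$ minus the law under $(B_0,\pi)$. Coupling the outcomes coordinatewise gives $\|\delta\|_1\le2n\alpha$. Set
$$f(w)=\sum_o(\Gamma^{-1}\delta)_oP_w(o).$$
Then $|f|\le1/2$, and $\int f(w)P_w(o)\,d\pi=\delta_o$ for every $o$. Summing over $o$ gives $\int f\,d\pi=0$. Hence $(1+f)\pi$ is a probability measure. Under $B_0$ it produces exactly the outcome law that $\pi$ produces under $B_1$.

**Step 3: The two instances.** On $\mathcal E$, use these two conditional laws for the head. Off $\mathcal E$, set $w=0$ in both instances. The laws of $(X,o)$ agree, and in both instances
$$\mathbb Eww^\top\succeq\frac{I}{4(k+2)}\succeq\nu I .$$
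Finally, $\operatorname{dist}(B_0,B_1)=\sin\alpha\ge e^{-Cq\ln q}\ge\exp(-2^{n/k+4\sqrt n})$ for large $n$. ∎

**The bound on $n^\star$.** A learner may discard comparisons, so attainability is monotone in $n$. By part (a) and the triangle inequality, no estimator is $\epsilon$-accurate at $n=\lfloor kL-K\sqrt L\rfloor$. At $n=\lceil kL+K\sqrt L\rceil$, part (b) applies with target $\epsilon/K$. There $e^{6n^3}=\epsilon^{-o(1)}$, because $\ln(1/\epsilon)=2^L$. ∎

### C.3 Proof of Proposition 2

Take $B_0=(1,\sqrt2)^\top/\sqrt3$. Outcomes with the same two success counts have the same probability under every parameter, so keep one outcome for each pair of counts.

For integers $(i,j)\ne0$ with $|i|+|j|\le n$,
$$|i+j\sqrt2|=\frac{|i^2-2j^2|}{|i-j\sqrt2|}\ge\frac1{\sqrt2\,n}.$$
The retained sums are therefore more than $1/(3n)$ apart for every $X$. Lemma 9 applies with $M=1$, $\gamma=1/(3n)$ and $q=O(n^3)$.

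Repeat Step 2 of Section C.2 on the retained outcomes, rotating $B_0$ in the plane. Matching their probabilities matches all outcome probabilities. The resulting angle is at least $e^{-Cn^3\ln n}$, and both head laws have second moment at least $1/6$. ∎
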